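# Linearly Separable Features by Counting Dimensions: $r(r+1)$ Random Quadratic Neurons Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Xu, Yaras, Wang and Qu states that a Gaussian layer with quadratic activation makes two $r$-dimensional subspaces linearly separable with probability $1-\delta$ once its width is of order $r^3\log(r/\delta)/\sin^2\theta_{\min}$, where $\theta_{\min}>0$ is the smallest principal angle. We prove this theorem in three short paragraphs, using only linear algebra and the fact that a nonzero polynomial almost surely does not vanish at a Gaussian point. The proof gives a stronger conclusion: width $r(r+1)$ suffices with probability one, however small the angles are. It extends directly to several subspaces of unequal dimensions. We also show that no smaller width succeeds with probability one.

## 1 Introduction

Linear probes of trained networks suggest that classes become easier to separate as data pass through the hidden layers [1]. A basic theoretical question is how much of this effect a single untrained layer can produce, and how wide that layer must be. We recall the two most relevant lines of work here and give further comparisons in Section 4.

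**Random layers on general data.** Dirksen et al. [2] and Ghosal et al. [3] showed that random ReLU networks, with two layers and one layer respectively, separate bounded classes at positive distance from each other. Their sufficient widths can be exponential in the dimension.

**Random layers on a union of subspaces.** Xu et al. [4] obtained a polynomial width for classes that are linear subspaces, using the quadratic activation. They choose a classifier with entries $\pm1$ and show that two random matrices are definite. Their argument uses order statistics of $\chi^2$ variables, hypergeometric identities, the spectrum of a difference of projections, conditional moment bounds, and the matrix Bernstein inequality. It is the only earlier proof of their theorem that we know of.

### 1.1 Our Contributions

We replace all of these estimates with one observation:

> *On a union of two $r$-dimensional subspaces, quadratic forms make up a vector space of dimension at most $r(r+1)$, and that many random neurons almost surely span it.*

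Some quadratic form separates the subspaces, so some linear combination of the neurons does too. This proves the main theorem of [4] with a smaller width and zero failure probability. The spanning principle is standard (see Section 4). Our contribution is to apply it to functions on the union of subspaces, and to show that the resulting width is exact.

### 1.2 Notation and Paper Organization

**Notation.** We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{Sym}_r$ for the real symmetric $r\times r$ matrices. The relations $\mathbf A\succ0$ and $\mathbf A\succeq0$ mean positive definite and positive semidefinite.

**Organization.** Section 2 sets up the problem. Section 3 states the results and gives the complete proof of the main theorem. Sections 4 and 5 discuss earlier work and open questions. The appendices contain the lower bounds and a remark on the original proof. The main theorem does not depend on them.

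## 2 Preliminaries

The data model, the network and the notion of separability are those of [4].

### 2.1 Assumptions on Input Data

Let $\mathcal S_1,\mathcal S_2\subseteq\mathbb R^d$ be linear subspaces, and let the columns of $\mathbf U_k$ be an orthonormal basis of $\mathcal S_k$. The smallest principal angle $\theta_{\min}\in[0,\pi/2]$ is the angle whose cosine is the largest singular value of $\mathbf U_1^\top\mathbf U_2$. In the same way, the full list of singular values defines the principal angles $\theta_{\min}=\theta_1\le\theta_2\le\cdots$.

**Assumption 1.** Both subspaces have dimension $r\ge1$, and $\theta_{\min}>0$.

The angle condition is equivalent to $\mathcal S_1\cap\mathcal S_2=\{\mathbf 0\}$, and we use it only in this form.

### 2.2 Linear Separability via a Nonlinear Layer

**Assumption 2.** The matrix $\mathbf W\in\mathbb R^{D\times d}$ has independent $\mathcal N(0,1)$ entries and rows $\mathbf w_1^\top,\dots,\mathbf w_D^\top$. The feature map is
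$$f(\mathbf z)=\big((\mathbf w_1^\top\mathbf z)^2,\dots,(\mathbf w_D^\top\mathbf z)^2\big)^\top .$$

**Problem 1.** For which widths $D$ is there a vector $\mathbf v\in\mathbb R^D$ such that
$$\mathbf v^\top f(\mathbf z)>0\ \text{ on }\mathcal S_1\setminus\{\mathbf 0\}\qquad\text{and}\qquad \mathbf v^\top f(\mathbf z)<0\ \text{ on }\mathcal S_2\setminus\{\mathbf 0\}\,?\tag{1}$$

When such a $\mathbf v$ exists, we call $f(\mathcal S_1)$ and $f(\mathcal S_2)$ *linearly separable*. We use the same term when a class is a union of subspaces. As in [4], $\mathbf v$ may depend on $\mathbf W$ and on the subspaces.

## 3 Theoretical Results

### 3.1 Main Results: $K=2$ Subspaces

> **Theorem 3.1 (Almost sure separability).** Under Assumptions 1 and 2, if $D\ge r(r+1)$, then $f(\mathcal S_1)$ and $f(\mathcal S_2)$ are linearly separable with probability one.

**Recovering the original theorem.** The main theorem of [4] asserts separability with probability at least $1-\delta$, for $\delta\in(0,1)$. With the constants given at the end of its proof, its width condition is
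$$D\ \ge\ \frac{2\pi\Big(4r^2+\sqrt{\sum_{\ell=1}^r\sin^2\theta_\ell}\Big)(r+1)}{\sin^2\theta_{\min}}\,\log\frac{2r}{\delta}.\tag{2}$$
The right side is at least $(8\pi\log2)\,r^2(r+1)>r(r+1)$. Hence Theorem 3.1 implies that theorem for all $r$, $d$, $\delta$ and all admissible angles.

**Network width.** The dimension count cannot be improved, in the following two senses.

> **Proposition 3.2 (Sharpness).** Let Assumptions 1 and 2 hold, with $D\ge1$.
>
> (a) If $D<r(r+1)$, then separability fails with positive probability.
>
> (b) There are absolute constants $c,C>0$ such that, if $D\le cr^2$, then separability has probability at most $C/r^2$.

Thus $r(r+1)$ is the exact width for almost sure separation of every admissible pair. For large $r$, a width of order $r^2$ is needed even for success probability $1/2$. The proof is in Appendix A.

### 3.2 Extension to $K>2$ Subspaces

> **Corollary 3.3.** Let $\mathcal S_1,\dots,\mathcal S_K\subseteq\mathbb R^d$, with $K\ge2$, be subspaces of dimensions $r_1,\dots,r_K\ge1$. Suppose that $\mathcal S_k\cap\sum_{j\ne k}\mathcal S_j=\{\mathbf 0\}$ for each $k$. Under Assumption 2, if
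> $$D\ge\sum_{k=1}^K\frac{r_k(r_k+1)}2,$$
> then with probability one, $f(\mathcal S_k)$ and $f\big(\bigcup_{j\ne k}\mathcal S_j\big)$ are linearly separable for every $k\in[K]$.

This contains the multiclass corollary of [4]. There all $r_k$ equal $r$, and $\mathcal S_k$ and $\bigcup_{j\neq k}\mathcal S_j$ lie in two subspaces of dimension $\tilde r=(K-1)r$ that meet only at the origin. That implies our hypothesis. The width required there is (2) with $\tilde r$ in place of $r$, which exceeds $\tilde r(\tilde r+1)\ge Kr(r+1)/2$. Corollary 3.3 also covers unequal dimensions, a case that [4] left for future work.

### 3.3 Proofs

**Proof of Theorem 3.1.**

*A quadratic form separates the subspaces.* Let
$$q(\mathbf z)=\|\mathbf U_1^\top\mathbf z\|^2-\|\mathbf U_2^\top\mathbf z\|^2 .$$
A nonzero $\mathbf z\in\mathcal S_1$ does not lie in $\mathcal S_2$, so $\|\mathbf U_2^\top\mathbf z\|<\|\mathbf z\|=\|\mathbf U_1^\top\mathbf z\|$ and $q(\mathbf z)>0$. By symmetry, $q<0$ on $\mathcal S_2\setminus\{\mathbf 0\}$.

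*Some $m\le r(r+1)$ neurons span all quadratic forms on the data.* Let $V$ be the vector space of functions on $\mathcal S_1\cup\mathcal S_2$ obtained by restricting quadratic forms on $\mathbb R^d$. Such a function is determined by two quadratic forms in $r$ variables, one on each subspace. Hence $m:=\dim V\le r(r+1)\le D$. The neurons $g_{\mathbf w}(\mathbf z)=(\mathbf w^\top\mathbf z)^2$, for $\mathbf w\in\mathbb R^d$, span $V$, because $4z_iz_j=(z_i+z_j)^2-(z_i-z_j)^2$. So some $m$ of them form a basis of $V$.

*Random neurons do so as well.* In a fixed basis of $V$, the coordinates of $g_{\mathbf w}=\sum_{i,j}w_iw_j\,z_iz_j$ are polynomials in $\mathbf w$. Therefore $\det[g_{\mathbf w_1},\dots,g_{\mathbf w_m}]$ is a polynomial in the entries of $\mathbf W$. By the previous paragraph it is not the zero polynomial, so it is almost surely nonzero. On that event, $q=\sum_{n=1}^m v_ng_{\mathbf w_n}$ on $\mathcal S_1\cup\mathcal S_2$ for some real $v_1,\dots,v_m$. Setting $v_n=0$ for $n>m$ gives (1). $\qquad\blacksquare$

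For completeness, we prove the one probabilistic fact used: a nonzero polynomial in independent standard Gaussians is almost surely nonzero. This is clear for constants. Otherwise, view it as a polynomial in its last variable. By induction on the number of variables, its leading coefficient is almost surely nonzero. Given the other variables, it then has finitely many roots, and the last variable avoids them with probability one.

**Proof of Corollary 3.3.** Define $V$ by restriction to $\bigcup_k\mathcal S_k$, so that $\dim V\le\sum_kr_k(r_k+1)/2\le D$. As above, the random neurons almost surely span $V$. For each $k$, the form $q$ built from the pair $\mathcal S_k$ and $\sum_{j\ne k}\mathcal S_j$ has the required signs, and its restriction lies in $V$. $\qquad\blacksquare$

## 4 Related Works

**Separation capacity of nonlinear networks.** The problem and the theorem reproved here are due to Xu et al. [4]. The form $q$ is the classical nearest-subspace rule. It also appears in [4], where it is evaluated at the weights to define $v_n=\operatorname{sign}q(\mathbf w_n)$. We instead solve for the $\mathbf v$ that reproduces $q$ on the data, which leaves no error term to control. Liu and Yang [5] recently proved separation results for two random ReLU layers, and their comparison table lists the $r^3\log(r/\delta)$ bound for subspaces. Their own theorem concerns classes at positive distance and does not cover Problem 1.

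**Spanning by generic neurons.** The idea that generic neurons span a finite-dimensional function space is not ours. For finite data sets it underlies extreme learning machines [6], and Holzmüller [7] proves almost sure full-rank statements for random feature maps. Venturi, Bandeira and Bruna [8] use the dimension of the span of all neurons on the data to study loss landscapes. They call it the upper intrinsic dimension, and our $m$ is an instance of it.

**Quadratic activations.** Closest to our argument is the known fact that $n(n+1)/2$ generic rank-one matrices span $\mathrm{Sym}_n$. Gamarnik, Kızıldağ and Zadik [9], for example, use it in their study of quadratic networks. Applied on the sum $\mathcal S_1+\mathcal S_2$, this fact would give width $r(2r+1)$. Working on the union gives the exact width, and linear rather than quadratic growth in $K$. In algebraic terms, $m$ is the degree-two Hilbert function of a subspace arrangement, which is studied in [10].

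**Ellipsoid fitting.** Proposition 3.2(b) follows quickly from a theorem of Bandeira, Maillard, Mendelson and Paquette [11]. It is the only one of our statements that relies on a cited result. The sharp ellipsoid fitting threshold, $r^2/4$ points in $\mathbb R^r$, was obtained recently [12, 13].

## 5 Conclusion

A dimension count explains why a random quadratic layer separates two subspaces. It proves the theorem of [4] without concentration inequalities and identifies $r(r+1)$ as the exact width for almost sure separation.

**Future work.** Like the theorem of [4], Theorem 3.1 asserts that a separator exists and makes no claim about its margin. Our proof does not bound $\|\mathbf v\|$, and it would be useful to know the best margin at widths of order $r^2$. Another question is where, between $cr^2$ and $r(r+1)$, the success probability crosses $1/2$, and how that point depends on the angles.

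## Appendix A. Proof of Proposition 3.2

Adding neurons preserves separability, since they can be given coefficient zero. In each part we may therefore take $D$ as large as the hypothesis allows. Put $\mathbf x_n=\mathbf U_1^\top\mathbf w_n$ and $\mathbf y_n=\mathbf U_2^\top\mathbf w_n$.

### A.1 An Obstruction to Linear Separability

Suppose that nonzero matrices $\mathbf A,\mathbf B\succeq0$ satisfy
$$\mathbf x_n^\top\mathbf A\mathbf x_n=\mathbf y_n^\top\mathbf B\mathbf y_n\qquad\text{for all }n\in[D].\tag{3}$$
Then no $\mathbf v$ satisfies (1). Indeed, substituting $\mathbf z=\mathbf U_k\boldsymbol\alpha$ as in [4] turns (1) into
$$\mathbf M_1:=\sum_nv_n\mathbf x_n\mathbf x_n^\top\succ0,\qquad \mathbf M_2:=\sum_nv_n\mathbf y_n\mathbf y_n^\top\prec0.$$
Together with (3), this would give $0<\operatorname{Tr}(\mathbf A\mathbf M_1)=\operatorname{Tr}(\mathbf B\mathbf M_2)<0$.

### A.2 Proof of Part (a)

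Let $p=r(r+1)/2$ and $D=2p-1$. The equations (3), together with $\operatorname{Tr}\mathbf A=r$, form a square linear system in the $2p$ coordinates of $(\mathbf A,\mathbf B)\in\mathrm{Sym}_r^2$.

Choose unit vectors $\mathbf u_1,\dots,\mathbf u_p\in\mathbb R^r$ such that the matrices $\mathbf u_i\mathbf u_i^\top$ form a basis of $\mathrm{Sym}_r$. For example, normalize the sums $\mathbf e_a+\mathbf e_b$ of standard basis vectors, for $a\le b$. By Assumption 1, $[\mathbf U_1\ \mathbf U_2]$ has rank $2r$. Hence there is a weight matrix $\mathbf W_0$ whose pairs $(\mathbf x_n,\mathbf y_n)$ are
$$(\mathbf u_i,\mathbf u_1)\quad(1\le i\le p),\qquad(\mathbf u_1,\mathbf u_j)\quad(2\le j\le p).$$

At $\mathbf W_0$, (3) says that all the numbers $\mathbf u_i^\top\mathbf A\mathbf u_i$ and $\mathbf u_j^\top\mathbf B\mathbf u_j$ have a common value $t$. By the choice of the $\mathbf u_i$, this means $\mathbf A=\mathbf B=t\mathbf I_r$, and the trace equation gives $t=1$. The square system is thus nonsingular at $\mathbf W_0$, with solution $(\mathbf I_r,\mathbf I_r)$.

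By Cramer's rule, the solution depends continuously on $\mathbf W$ near $\mathbf W_0$. So $\mathbf A,\mathbf B\succ0$ on an open neighborhood of $\mathbf W_0$. This neighborhood has positive Gaussian measure, and separability fails on it by Section A.1. $\qquad\blacksquare$

### A.3 Proof of Part (b)

We use [11, Theorem 1.2], with $\beta=1$ and the vectors rescaled:

> There are absolute constants $c,C_0>0$ such that, if $1\le N\le cr^2$ and $\mathbf x_1,\dots,\mathbf x_N$ are independent $\mathcal N(\mathbf 0,\mathbf I_r)$ vectors, then with probability at least $1-C_0/N$ some $\mathbf A\succeq0$ satisfies $\mathbf x_n^\top\mathbf A\mathbf x_n=1$ for all $n\in[N]$.

Since $cr^2\ge1$, we may take $D=\lfloor cr^2\rfloor\ge cr^2/2$. Apply the theorem to $(\mathbf x_n)$ and to $(\mathbf y_n)$ separately. By a union bound, with probability at least $1-2C_0/D$ there are $\mathbf A,\mathbf B\succeq0$ that make both sides of (3) equal to $1$ for every $n$. These matrices are nonzero, so by Section A.1 separability has probability at most $4C_0/(cr^2)$. $\qquad\blacksquare$

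## Appendix B. A Remark on the Original Proof

One supporting lemma of [4] (Lemma B.3 in the arXiv version) states that $\mathbb E\big[\mathbf x\mathbf x^\top\,\big|\,\|\mathbf x\|>\|\mathbf y\|\big]$ is a multiple of the identity. Here $\mathbf x=\mathbf U_1^\top\mathbf w$, $\mathbf y=\mathbf U_2^\top\mathbf w$, and $\mathbf w$ is standard Gaussian. This can fail when the principal angles are unequal.

In $\mathbb R^4$, take $\mathbf U_1=[\mathbf e_1,\ \mathbf e_2]$ and $\mathbf U_2=[\cos\theta\,\mathbf e_1+\sin\theta\,\mathbf e_3,\ \mathbf e_4]$. As $\theta\downarrow0$, the indicator of $\|\mathbf x\|>\|\mathbf y\|$ converges almost surely to that of $w_2^2>w_4^2$. By dominated convergence, the two diagonal entries of the conditional expectation tend to $1$ and to $\mathbb E\max(w_2^2,w_4^2)>1$. They therefore differ for small $\theta>0$.

Section 3.3 does not use this lemma, so it confirms that the theorem of [4] holds as stated, including for unequal angles.
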